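\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\begin{document}

\title[Matrix models for Harper's operator]{How fast clock-and-shift matrices
approximate the spectrum of Harper's operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
N.~Brown approximated spectra in the irrational rotation algebra $A_\theta$ by
eigenvalues of clock-and-shift matrices, whose sizes $q_n$ are the denominators
of the convergents of $\theta$. His error bound is of the order of the
reciprocal matrix sizes, and this exponent is optimal for spectra of positive
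measure. We show that for Harper's operator the error is at most
$Ce^{-n/334}/q_n$, for every irrational $\theta$. For almost every $\theta$, and
for every $\theta$ of bounded type, this gains a power of $q_n$, and at such
$\theta$ the spectrum is H\"older continuous in the frequency with exponent
larger than $1/2$. We also limit the possible gain. The error, maximized over
the phases of the coefficients, always exceeds $q_n^{-2}$. For
$\theta=[1,a,a,\ldots]$ with $a$ even and large, the exponent of convergence is
$1+(\log\log a+O(1))/\log a$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the accuracy of the simplest method for computing a spectrum
in the irrational rotation algebra $A_\theta=C^*(U,V)$. One replaces
$\theta=[a_1,a_2,\ldots]$ by a convergent $\theta_n=p_n/q_n$, replaces $U$ and
$V$ by the $q_n\times q_n$ shift and clock matrices, and computes eigenvalues.
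Consider the self-adjoint operators
$\alpha U+\bar\alpha U^*+\beta V+\bar\beta V^*$. Brown
\cite[Theorem 4.1]{Brown} deduced from the Pimsner--Voiculescu embedding
\cite{PV} that the eigenvalues of two consecutive models, taken together, are
within Hausdorff distance
$$204\max\{|\alpha|,|\beta|\}\Big(\frac1{q_{n-1}}+\frac1{q_n}\Big)$$
of the spectrum. From the $\frac12$-H\"older continuity theorem of Haagerup and
R{\o}rdam \cite{HR} he also obtained a one-sided rate $N^{-1/2}$ for models of
arbitrary size $N$ \cite[Theorem 5.2]{Brown}.

Brown calls the first rate sharp, because $N$ points cannot approximate a set of
positive measure to within $o(1/N)$. The spectrum above has measure at least
$4\big||\alpha|-|\beta|\big|$ \cite{AvMS}, so his argument applies whenever
$|\alpha|\ne|\beta|$. Up to scaling and phases it leaves one case, the one whose
spectra form the Hofstadter butterfly. This is Harper's operator
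$$H_\theta=U+U^*+V+V^*.$$
We study how far the rates can be improved there.

Let $D_n(\theta)$ be the Hausdorff distance between $\sigma(H_\theta)$ and the
spectrum of the single $q_n\times q_n$ model, maximized over
$|\alpha|=|\beta|=1$. Theorems \ref{thm:upper} and \ref{thm:lower} show that
$$\frac1{q_n^2}<D_n(\theta)\le\frac{Ce^{-n/334}}{q_n}$$
for every irrational $\theta$, with an absolute constant $C$. So for almost every
$\theta$, and for every $\theta$ of bounded type, the exponent $1$ can be raised,
though never beyond $2$. For the same frequencies the exponent $\frac12$ can be
raised as well, both in the one-sided rate and in the H\"older continuity of the
spectrum at $\theta$.

For one class of frequencies we find the size of the gain. If the $a_j$ are
bounded, $a_1$ is odd and all other $a_j$ are even, then
$$\frac4{q_n}\prod_{j=1}^n\frac1{C\log 2a_j}\ \le\ D_n(\theta)\ \le\
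\frac{C_\theta}{q_n}\prod_{j=1}^n\frac C{\log 2a_j},$$
and the lower bound already holds for $\alpha=\beta=1$. Quadratic irrationals
are Brown's examples of frequencies for which the method is practical. At each
of them both exponents $1$ and $\frac12$, for $D_n$ and for H\"older continuity,
can be improved. Corollary \ref{cor:quadratic} shows that no larger exponent
works for all of them.

The upper bounds come from one elementary fact.

\medskip
{\noindent\bf Observation}: The Fourier coefficients of the Dirichlet
determinants of $H_\theta$ are twisted convolution squares of a single sequence
$(g_k)$. The determinants are real, so their highest and lowest coefficients
have equal moduli. This forces $\sum|g_k|^2$ to grow by a fixed factor in a
fixed number of steps of the continued fraction.
\medskip

The general modulus of continuity of such spectra is $\delta^{1/2}$, where
$\delta$ is the change in frequency \cite{AvMS,HR}, and it is attained at
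$\theta=\frac12$ \cite{RB}. The better estimates of \cite{JK} need a positive
Lyapunov exponent, which excludes Harper's operator. The best previous upper
bound we know is due to Becker, Jitomirskaya and Krasovsky
\cite[Theorem 5.2]{BJK}. It is a one-sided estimate along the convergents for
singular Jacobi matrices, a class that contains $H_\theta$ after a change of
gauge. It gives $o(\delta^{1/2})$ for every irrational frequency and
$O(\delta^{1/2}|\log\delta|^{-1/2})$ for bounded type. On the other side,
Krasovsky \cite[Lemma 2]{Kr} proved, under the parity condition above, that the
central band of $\sigma(H_{\theta_n})$ has width at least $cq_n^{-14}$. Lemma
\ref{lem:sudler} replaces this by $8q_n^{-1}\prod_j(C\log2a_j)^{-1}$. A
logarithm at the center of the spectrum is familiar from the semiclassical
analysis of Helffer and Sj\"ostrand \cite{HS}, which treats frequencies whose
partial quotients are all large.

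Section 2 collects notation and the results we quote. Section 3 turns the
observation into a smoothness estimate for the resolvent of $H_\theta$. Section
4 deduces the improved rates, and Section 5 contains the lower bounds.

\section{Preliminaries}

The letter $C$ denotes absolute constants, $e(x)=e^{2\pi ix}$, and $d_H$ is the
Hausdorff distance. The number $\theta=[a_1,a_2,\ldots]\in(0,1)$ is irrational,
and it has {\em bounded type} if $\sup a_j<\infty$. We have $q_0=1$, $q_1=a_1$
and $q_n=a_nq_{n-1}+q_{n-2}$. Hence
\begin{equation}\label{eq:q}
q_n\ge a_nq_{n-1},\qquad q_{n+5}\ge8q_n,\qquad
q_{n+k}\ge\Big(\frac{1+\sqrt5}2\Big)^{k-1}q_n .
\end{equation}
We also use three classical facts \cite[Chapter 3]{EW}. First,
$|\theta-\theta_n|<q_n^{-2}$. Second, $\dist(k\theta,\Z)>1/(2q_n)$ for
$0<|k|<q_n$. Third, by L\'evy's theorem,
$n^{-1}\log q_n\to\pi^2/(12\log2)=1.1865\ldots$ for almost every $\theta$.

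\begin{lem}\label{lem:sieve}
Let $J$ be a finite interval of integers, and let the complex numbers $z_\mu$ be
indexed by at most $q_n$ consecutive integers. Then
$$\Big|\sum_{N\in J}\Big|\sum_\mu z_\mu e(N\mu\theta)\Big|^2
-|J|\sum_\mu|z_\mu|^2\Big|\le2q_n\sum_\mu|z_\mu|^2 .$$
\end{lem}

\begin{proof}
Montgomery and Vaughan \cite[Theorem 1]{MV} proved that
$$\Big|\sum_{\mu\ne\nu}\frac{w_\mu\bar w_\nu}{\sin\pi(x_\mu-x_\nu)}\Big|
\le\frac1d\sum_\mu|w_\mu|^2$$
if the $x_\mu$ are $d$-separated modulo $1$. Expand the square and sum the
geometric series in $N$. The off-diagonal part is $\frac1{2i}$ times the
difference of two such forms, with $x_\mu=\mu\theta$, $|w_\mu|=|z_\mu|$ and
$d=1/(2q_n)$.
\end{proof}

For any real $\theta'$, let $A_{\theta'}$ be the universal C$^*$-algebra
generated by unitaries with $UV=e(\theta')VU$, and let
$H_{\theta'}=U+U^*+V+V^*$. For $\xi\in\R^2$ the automorphism $\gamma_\xi$ is
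given by $U\mapsto e^{i\xi_1}U$, $V\mapsto e^{i\xi_2}V$. Let
$\partial_1,\partial_2$ be the generators of this action. For a smooth element
$b$ put
$$\Lip(b)=\|\partial_1b\|+\|\partial_2b\|,$$
so that $\|\gamma_\xi(b)-b\|\le\max\{|\xi_1|,|\xi_2|\}\Lip(b)$.

Let $p/q$ be in lowest terms. Define $u,v$ on $\ell^2(\Z/q\Z)$ by
$(u\psi)_j=\psi_{j+1}$ and $(v\psi)_j=e(jp/q)\psi_j$. Let $\rho_\xi$ be the
representation $U\mapsto e^{i\xi_1}u$, $V\mapsto e^{i\xi_2}v$ of $A_{p/q}$. The
matrix models and their errors are
$$h^\xi_{p/q}=\rho_\xi(H_{p/q}),\qquad
D_n(\theta)=\sup_\xi d_H\big(\sigma(h^\xi_{\theta_n}),\sigma(H_\theta)\big).$$
Thus $h^\xi_{\theta_n}$ is Brown's model for $\gamma_\xi(H_\theta)$, an operator
with the same spectrum as $H_\theta$. Every irreducible representation of
$A_{p/q}$ is equivalent to some $\rho_\xi$, and the class of $\rho_\xi$ depends
only on $\xi$ modulo $\frac{2\pi}q\Z^2$. Hence, for every $\xi$ and every smooth
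$b\in A_{p/q}$,
\begin{equation}\label{eq:fibre}
\|\rho_\xi(b)\|\ge\|b\|-\frac\pi q\Lip(b).
\end{equation}

The following known facts are needed only in Section 5.

\begin{thm}\label{thm:known}
Let $p/q$ be in lowest terms.
\begin{enumerate}
\item (Chambers \cite{Ch}; see \cite{La}) There is a polynomial
$\Delta=\Delta_{p/q}$ with
$$\det(E-h^\xi_{p/q})=\Delta(E)-2\cos q\xi_1-2\cos q\xi_2$$
and $\Delta(-E)=(-1)^q\Delta(E)$. The set $\sigma(H_{p/q})=\Delta^{-1}[-4,4]$ is
a union of $q$ closed intervals with disjoint interiors, called bands, and
$\Delta$ maps each band bijectively onto $[-4,4]$.
\item (Last \cite{La}) The measure of $\sigma(H_{p/q})$ lies between
$2(\sqrt5+1)/q$ and $8e/q$.
\item (Krasovsky \cite[(3.42)]{Kr}) If $q$ is odd, then
$$|\Delta'(0)|=q\sum_{k=0}^{(q-1)/2}\ \prod_{j=1}^k
\frac{\sin^2(\pi(2j-1)p/q)}{\sin^2(2\pi jp/q)} .$$
\end{enumerate}
\end{thm}

\section{The Growth of Solutions}

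Fix $E\in[-4,4]$ and put $\omega=e(\theta)$. Define $g_{-1}=0$, $g_0=1$ and
\begin{equation}\label{eq:g}
(1-\omega^{k+1})g_{k+1}+(1-\omega^{-k})g_{k-1}=Eg_k\qquad(k\ge0).
\end{equation}
Set
$$m_n(E)=\sum_{0\le k<q_n/2}|g_k|^2,\qquad m_n=\inf_{|E|\le4}m_n(E),$$
and $m_n=1$ for $n<0$. The sequence $m_n$ is nondecreasing and at least $1$.

Up to phases, the $g_k$ are the orthonormal polynomials of the half-line Jacobi
matrix with off-diagonal entries $2\sin\pi k\theta$. This is Harper's operator
in the chiral gauge \cite{Kr,BJK}, and the same polynomials are used in
\cite{Diff}. A recursive power-law lower bound similar in kind to Theorem
\ref{thm:growth}, for almost every frequency, is a step in the work of Qu and
Wang \cite{QW} on Hausdorff dimension. Here we need every frequency, and the
correct dependence on large partial quotients.

Consider the equation
\begin{equation}\label{eq:harper}
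y_{N+1}+y_{N-1}+(\zeta\omega^N+\zeta^{-1}\omega^{-N})y_N=Ey_N,
\end{equation}
and let $P_N$ be the solution with $P_0=0$ and $P_1=1$. For $N\ge1$ it is a
Laurent polynomial in $\zeta$ with exponents between $1-N$ and $N-1$. We write
$P_N(x)$ for its value at $\zeta=e(x)$, which is real. Finally put
$$c(N,k)=\sum_{\mu+\nu=k,\ \mu,\nu\ge0}g_\mu\bar g_\nu\,\omega^{N\mu}.$$
The next lemma is a form of Aubry duality. A related Wronskian argument is used
in \cite{Ji} to exclude eigenvalues.

\begin{lem}\label{lem:mirror}
For $0\le k\le2N-2$, the coefficient of $\zeta^{k+1-N}$ in $P_N$ has modulus
$|c(N,k)|$. Consequently $|c(N,k)|=|c(N,2N-2-k)|$.
\end{lem}

\begin{proof}
We work with formal Laurent series in $\zeta$. Let $g(\zeta)=\sum g_k\zeta^k$
and $\bar g(\zeta)=\sum\bar g_k\zeta^k$, and put
$$y_N=(-\zeta)^{-N}\omega^{-N(N-1)/2}g(\omega^N\zeta),\qquad
z_N=(-\zeta)^{N}\omega^{N(N+1)/2}\bar g(\omega^N\zeta).$$
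With $w=\omega^N\zeta$, equation \eqref{eq:harper} for $y$ reads
$$-w^{-1}g(\omega w)-\omega^{-1}w\,g(\omega^{-1}w)+(w+w^{-1})g(w)=Eg(w).$$
Coefficient by coefficient this is \eqref{eq:g}. In the same way,
\eqref{eq:harper} for $z$ is the complex conjugate of \eqref{eq:g}. So
$W=y_{N+1}z_N-y_Nz_{N+1}$ does not depend on $N$.

We have $y_{N+1}(\zeta)=-\zeta^{-1}y_N(\omega\zeta)$ and
$z_{N+1}(\zeta)=-\omega\zeta z_N(\omega\zeta)$, so
$W(\zeta)=\omega W(\omega\zeta)$. Since $\omega$ is not a root of unity, $W$ is
a multiple of $\zeta^{-1}$, and its lowest term shows that $W=-\zeta^{-1}$.
Therefore
$$P_N=-\zeta(y_Nz_0-y_0z_N)
=(-\zeta)^{1-N}\omega^{-N(N-1)/2}\sum_{k\ge0}c(N,k)\zeta^k+O(\zeta^{N+1}).$$
This gives the first assertion. The second follows because $P_N(x)$ is real.
\end{proof}

Let $J$ be an interval of integers with $|J|\ge2q_n$. Applying Lemma
\ref{lem:sieve} for each $k<q_n$ gives
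\begin{equation}\label{eq:low}
\sum_{N\in J}\sum_{k=0}^{q_n-1}|c(N,k)|^2
\ge(|J|-2q_n)\sum_{\mu+\nu<q_n}|g_\mu g_\nu|^2\ge(|J|-2q_n)\,m_n(E)^2 .
\end{equation}

\begin{thm}\label{thm:growth}
For all $n'>n\ge0$ we have
$\displaystyle m_{n'}\ge\frac1{57}\log\Big(\frac{q_{n'}}{16q_n}\Big)\,m_n$.
\end{thm}

\begin{proof}
Write $q=q_n$. For $r\ge0$ let $B_r=\{rq,\ldots,(r+1)q-1\}$ and
$x_r=(\sum_{\mu\in B_r}|g_\mu|^2)^{1/2}$. Let $c_{r,r'}(N,k)$ be the part of the
sum $c(N,k)$ with $\mu\in B_r$ and $\nu\in B_{r'}$.

Fix $l\ge0$ and let $J=\{(4l+1)q+1,\ldots,(4l+4)q\}$, so that $|J|=3q$. By
\eqref{eq:low}, the $\ell^2$-norm of $c$ on $J\times\{0,\ldots,q-1\}$ is at
least $\sqrt q\,m_n(E)$. By Lemma \ref{lem:mirror}, the same holds on the image
of this set under $(N,k)\mapsto(N,2N-2-k)$. On the image, the second coordinate
lies strictly between $(8l+1)q$ and $(8l+8)q$. So only the terms $c_{r,r'}$ with
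$8l\le r+r'\le8l+7$ contribute there. By Lemma \ref{lem:sieve}, the
$\ell^2$-norm of $c_{r,r'}$ on $J\times\Z$ is at most $\sqrt{5q}\,x_rx_{r'}$.
The triangle inequality gives
$$m_n(E)\le\sqrt5\sum_{8l\le r+r'\le8l+7}x_rx_{r'} .$$
Divide by $8(l+1)\ge r+r'+1$ and sum over $0\le l<A$. Hilbert's inequality
yields
$$\frac{\log(A+1)}8\,m_n(E)\le\sqrt5\sum_{0\le r,r'<8A}\frac{x_rx_{r'}}{r+r'+1}
\le\sqrt5\,\pi\sum_{0\le k<8Aq}|g_k|^2 .$$
Take $A=\lfloor q_{n'}/(16q)\rfloor$. Then the last sum is at most $m_{n'}(E)$,
and $8\sqrt5\,\pi<57$.
\end{proof}

We now represent $A_\theta$ on $\ell^2(\Z)$ by $(U\psi)_j=\psi_{j+1}$ and
$(V\psi)_j=\omega^j\psi_j$. This is faithful because $A_\theta$ is simple. A
{\em solution} will mean a sequence satisfying \eqref{eq:harper} with $\zeta=1$.
For a finite interval $I\subset\Z$ put
$$T(I)=\Big(\sum_{j,k\in I,\ j<k}P_{k-j}(j\theta)^2\Big)^{1/2}.$$
This quantity, and its use with variation of parameters, come from subordinacy
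theory \cite{JL,KKL}. If $y,z$ are real solutions with Wronskian
$w=y_jz_{j+1}-y_{j+1}z_j$, then $y_jz_k-y_kz_j=wP_{k-j}(j\theta)$. By Lagrange's
identity,
\begin{equation}\label{eq:gram}
w^2T(I)^2=\|y\|_I^2\|z\|_I^2-\langle y,z\rangle_I^2 ,
\end{equation}
where the subscript refers to $\ell^2(I)$. Thus $T(I)$ is the square root of the
determinant of a $2\times2$ Gram matrix. Minkowski's determinant inequality
gives $T(I\cup I')\ge T(I)+T(I')$ for adjacent disjoint intervals.

\begin{lem}\label{lem:T}
If $n\ge5$ and $|I|=4q_n$, then $T(I)\ge q_nm_{n-5}/3$.
\end{lem}

\begin{proof}
Write $Q=q_n$ and $q=q_{n-5}\le Q/8$. Let $j$ run over the first $3Q$ points of
$I$, and let $q\le N\le Q/2$, so that $j+N\in I$. The polynomial $P_N$ involves
at most $Q$ consecutive frequencies. Lemmas \ref{lem:sieve} and
\ref{lem:mirror} give
$$\sum_jP_N(j\theta)^2\ge Q\sum_{k=0}^{q-1}|c(N,k)|^2 .$$
There are at least $Q/2-q\ge2q+Q/8$ values of $N$. Summing over them and using
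\eqref{eq:low}, we get $T(I)^2\ge Q^2m_{n-5}^2/8$.
\end{proof}

The information we need about the resolvent is contained in the function
$$\Lambda(s)=\sup_{|E|\le4}\ s\Lip\big((H_\theta-E-is)^{-1}\big),\qquad s>0 .$$
Since $\|\partial_1H_\theta\|,\|\partial_2H_\theta\|\le2$, we always have
$\Lambda(s)\le4/s$.

\begin{lem}\label{lem:resolvent}
For all $n\ge0$ and $s>0$ we have
$\displaystyle\Lambda(s)\le336\Big(q_n+\frac1{s\,m_{n-5}}\Big)$.
\end{lem}

\begin{proof}
By the trivial bound we may assume $n\ge5$ and $s\le1$. Put
$$L=4q_n\Big\lceil\frac3{s\,q_nm_{n-5}}\Big\rceil\le4q_n+\frac{12}{s\,m_{n-5}} .$$
By Lemma \ref{lem:T} and superadditivity, $T(I)\ge1/s$ whenever $|I|=L$.

For $j\in\Z$ let $I_j$ be the shortest interval starting at $j$ with
$T(I_j)\ge1/s$. Then $2\le|I_j|\le L$. We claim that $T(I_j)\le7/s$. Indeed,
$T=1$ on intervals with two points. Equation \eqref{eq:harper} gives
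$P_{N+1}(x)^2\le37(P_N(x)^2+P_{N-1}(x)^2)$. So adding a point at the right end
of an interval with at least two points increases $T^2$ by at most
$1+37T^2\le38T^2$. The claim follows.

Let $\psi\in\ell^2(\Z)$ and $f=(H_\theta-E)\psi$. Fix $j$, write $I=I_j$ and
$T=T(I_j)$, and let $y$ be the complex solution that agrees with $\psi$ at $j$
and $j+1$. For $k\in I$,
$$\psi_k=y_k+\sum_{j<l<k}P_{k-l}(l\theta)f_l ,$$
so $\|y\|_I\le\|\psi\|_I+T\|f\|_I$. The Wronskian of the real and imaginary
parts of $y$ is $\operatorname{Im}(\bar\psi_j\psi_{j+1})$. Hence \eqref{eq:gram}
gives
$$2|\operatorname{Im}(\bar\psi_j\psi_{j+1})|\le\frac{\|y\|_I^2}T
\le\frac2T\|\psi\|_I^2+2T\|f\|_I^2
\le\frac{14}s\big(s^2\|\psi\|_I^2+\|f\|_I^2\big).$$
Each integer lies in at most $L$ of the intervals $I_j$. Since
$\partial_1H_\theta=i(U-U^*)$, summing over $j$ gives
$$|\langle\partial_1H_\theta\,\psi,\psi\rangle|
\le\frac{14L}s\|(H_\theta-E-is)\psi\|^2 .$$
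With $R=(H_\theta-E-is)^{-1}$, this says that the self-adjoint operator
$R^*(\partial_1H_\theta)R$ has norm at most $14L/s$. Now $R$ is a unitary times
$R^*$, and $\partial_1R=-R(\partial_1H_\theta)R$. So $\|\partial_1R\|\le14L/s$.
The automorphism $U\mapsto V$, $V\mapsto U^*$ fixes $R$ and sends
$\partial_1H_\theta$ to $\partial_2H_\theta$, so the same bound holds for
$\partial_2R$. Thus $\Lambda(s)\le28L$.
\end{proof}

\section{Computing the Spectrum of Harper's Operator}

In place of an AF embedding we use a completely positive map between rotation
algebras. The map is known: it is the compression to the vacuum used in
\cite{GS,GPSS}, and related constructions appear in \cite{Be,HR}. We need to
know how far it is from being multiplicative.

\begin{lem}\label{lem:phi}
Let $\delta=|\theta-\theta'|>0$. There is a unital completely positive map
$\Phi:A_\theta\to A_{\theta'}$ which commutes with every $\gamma_\xi$ and
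satisfies, for smooth $b$,
\begin{enumerate}
\item $\|\Phi(H_\theta)-H_{\theta'}\|\le2\pi\delta$,
\item $\|\Phi(b)\|\ge\|b\|-\sqrt{4\pi\delta}\,\Lip(b)$,
\item $\|\Phi(b^2)-\Phi(b)^2\|\le\pi\delta\Lip(b)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\lambda=\sqrt{2\pi\delta}$, and let $\pm$ be the sign of $\theta-\theta'$.
On $L^2(\R)$ put $(U_0f)(t)=f(t\pm\lambda)$ and $(V_0f)(t)=e^{i\lambda t}f(t)$,
so that $U_0V_0=e(\theta-\theta')V_0U_0$. Represent $A_{\theta'}$ faithfully on
a Hilbert space $\mathcal K$, with generators $U',V'$. Then
$\Pi(U)=U'\otimes U_0$ and $\Pi(V)=V'\otimes V_0$ define a representation of
$A_\theta$. Let $\Omega(t)=\pi^{-1/4}e^{-t^2/2}$, let $S\psi=\psi\otimes\Omega$
for $\psi\in\mathcal K$, and put $\Phi(b)=S^*\Pi(b)S$. A Gaussian integral gives
$$\Phi(U^jV^k)=e^{\pm i\lambda^2jk/2}\,e^{-\lambda^2(j^2+k^2)/4}\,U'^jV'^k .$$
So $\Phi$ maps into $A_{\theta'}$, commutes with $\gamma_\xi$, and satisfies (1).

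Let $\Psi:A_{\theta'}\to A_\theta$ be the map obtained by exchanging $\theta$
and $\theta'$. Then $\Psi\Phi$ multiplies $U^jV^k$ by
$e^{-\lambda^2(j^2+k^2)/2}$. It is therefore the average of $\gamma_\xi$ over a
centered Gaussian vector $\xi$ with covariance $\lambda^2$ times the identity.
Hence $\|\Psi\Phi(b)-b\|\le\sqrt2\lambda\Lip(b)$. Since $\Psi$ is contractive,
(2) follows.

For (3), let $B=1\otimes(t+d/dt)/\sqrt2$ be the annihilation operator. Then
$BS=0$ and $1-SS^*\le B^*B$. For a Laurent polynomial $b$ in $U$ and $V$,
commuting $B$ past the generators gives
$$B\,\Pi(b)S=\frac\lambda{\sqrt2}\,\Pi(\pm i\partial_1b+\partial_2b)S .$$
Thus $\|(1-SS^*)\Pi(b)S\|\le\sqrt{\pi\delta}\,\Lip(b)$. This extends to smooth
$b$ by taking Fej\'er means. Apply it to $b$ and $b^*$ in the identity
$\Phi(b^2)-\Phi(b)^2=S^*\Pi(b)(1-SS^*)\Pi(b)S$.
\end{proof}

\begin{lem}\label{lem:criterion}
Let $\tau,\eta>0$ satisfy
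\begin{equation}\label{eq:criterion}
\tau\Lambda(\eta)\le\frac1{30},\qquad
\frac{\tau^2}\eta\Big(2+\int_\eta^\infty\Lambda(s)^2\,ds\Big)\le\frac1{13}.
\end{equation}
If $|\theta-\theta'|\le\tau^2$, then
$d_H(\sigma(H_{\theta'}),\sigma(H_\theta))\le2\eta$. If moreover $\theta'=p/q$
in lowest terms with $q\ge1/\tau$, then
$d_H(\sigma(h^\xi_{p/q}),\sigma(H_\theta))\le2\eta$ for every $\xi$.
\end{lem}

\begin{proof}
We may assume $\theta'\ne\theta$. Fix $E\in[-4,4]$ and put
$$R(s)=(H_\theta-E-is)^{-1},\quad F(s)=\Phi(R(s)),\quad
G(s)=(H_{\theta'}-E-is)^{-1}.$$
All three have norm at most $1/s$, and
$$\frac d{ds}(F-G)=i(F^2-G^2)+i\big(\Phi(R^2)-\Phi(R)^2\big).$$
By Lemma \ref{lem:phi}(3), the locally Lipschitz function $r(s)=\|F(s)-G(s)\|$
satisfies $|r'|\le2r/s+\pi\tau^2\Lambda^2/s^2$ almost everywhere. So
$(s^2r)'\ge-\pi\tau^2\Lambda^2$. As $s\to\infty$ we have
$s^2r(s)\to\|\Phi(H_\theta)-H_{\theta'}\|\le2\pi\tau^2$. Integrating from $\eta$
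to $\infty$ and using \eqref{eq:criterion}, we get
\begin{equation}\label{eq:close}
\eta\,\|F(\eta)-G(\eta)\|\le\frac\pi{13}<\frac14 .
\end{equation}

From now on $s=\eta$. If $E\in\sigma(H_{\theta'})$, then $\eta\|G\|=1$, so
$\eta\|R\|\ge\eta\|F\|\ge\frac34$ and $\dist(E,\sigma(H_\theta))\le2\eta$. This
applies in particular to the eigenvalues of $h^\xi_{p/q}$.

If $E\in\sigma(H_\theta)$, then $\eta\|R\|=1$, and Lemma \ref{lem:phi}(2) gives
$\eta\|F\|\ge1-\sqrt{4\pi}/30>\frac34$. By \eqref{eq:close},
$\eta\|G\|\ge\frac12$, so $\dist(E,\sigma(H_{\theta'}))\le2\eta$. In the
rational case, \eqref{eq:fibre} and $\Lip(F)\le\Lip(R)$ give
$$\eta\|\rho_\xi(F)\|\ge1-\frac{\sqrt{4\pi}+\pi}{30}>\frac34 .$$
Hence $\eta\|\rho_\xi(G)\|\ge\frac12$ and
$\dist(E,\sigma(h^\xi_{p/q}))\le2\eta$.
\end{proof}

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let
$\theta\in(0,1)$ be irrational, let $n\ge1$, and put
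$\varepsilon_n=Ce^{-n/334}/q_n$. Then:
\begin{enumerate}
\item $D_n(\theta)\le\varepsilon_n$.
\item $d_H(\sigma(H_{\theta'}),\sigma(H_\theta))\le\varepsilon_n$ for every real
$\theta'$ with $|\theta-\theta'|\le q_n^{-2}$.
\end{enumerate}
If $\theta$ has bounded type, both statements also hold with
$$\varepsilon_n=\frac{C_\theta}{q_n}\prod_{j=1}^n\frac C{\log2a_j},$$
where $C_\theta$ depends only on $\sup a_j$.
\end{thm}

\begin{proof}
Suppose that $1=\Gamma_0\le\Gamma_1\le\cdots$ and $K\ge1$ satisfy, for all $j$,
\begin{equation}\label{eq:Gamma}
\Gamma_j\le Km_j,\qquad\Gamma_{j+1}\le K\Gamma_j,\qquad
\sum_{k=0}^j\frac{q_k}{\Gamma_k}\le K\frac{q_j}{\Gamma_j}.
\end{equation}
Put $s_j=1/(q_j\Gamma_j)$. We show first that (1) and (2) hold with
$\varepsilon_n=C_Ks_n$, where $C_K$ depends only on $K$.

Since $\Gamma_j\le K^6m_{j-5}$, Lemma \ref{lem:resolvent} and the trivial bound
give $\Lambda\le336K^6\Lambda_0$, where $\Lambda_0$ is the nonincreasing function
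$$\Lambda_0(s)=\min\Big\{\frac1s,\ \inf_{j\ge0}\Big(q_j+\frac1{s\Gamma_j}\Big)\Big\}.$$
On $[s_{j+1},s_j]$ we have $\Lambda_0(s)\le2/(s\Gamma_j)$. So the integral of
$\Lambda_0^2$ over this interval is at most
$4/(s_{j+1}\Gamma_j^2)\le4K^2q_{j+1}/\Gamma_{j+1}$. The integral over
$[s_0,\infty)$ is at most $1=q_0/\Gamma_0$. By \eqref{eq:Gamma},
$$\int_{s_n}^\infty\Lambda_0(s)^2\,ds\le4K^3q_n^2s_n
\qquad\text{and}\qquad 1\le Kq_n^2s_n .$$
By monotonicity, $\Lambda_0(Ms_n)^2\le4K^3q_n^2/(M-1)$ for $M>1$. Hence
\eqref{eq:criterion} holds with $\tau=1/q_n$ and $\eta=Ms_n$, once $M$ is large
in terms of $K$. Lemma \ref{lem:criterion} now gives the claim.

It remains to choose $\Gamma_j$. By Theorem \ref{thm:growth} and \eqref{eq:q},
$$m_{j+334}\ge\frac{333\log\frac{1+\sqrt5}2-\log16}{57}\,m_j
\ge2.76\,m_j\ge e\,m_j .$$
So $\Gamma_j=e^{j/334}$ satisfies \eqref{eq:Gamma} with an absolute constant
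$K$. The third condition follows from \eqref{eq:q} by summing a geometric series.

For bounded type take
$\Gamma_j=\prod_{k=1}^j\max\{1,\frac1{57}\log(a_k/16)\}$. Then $\Gamma_j\le m_j$
by Theorem \ref{thm:growth}. The $k$th factor is at most $\sqrt{a_k}$. This
gives the second condition in \eqref{eq:Gamma}. It also gives
$\Gamma_j/\Gamma_k\le\sqrt{q_j/q_k}$ for $k\le j$, and hence the third. Finally,
the $k$th factor is at least $C^{-1}\log2a_k$.
\end{proof}

\begin{cor}\label{cor:power}
For almost every $\theta$ we have, with $\epsilon=1/400$,
$$D_n(\theta)=O(q_n^{-1-\epsilon}),\qquad
d_H(\sigma(H_{\theta'}),\sigma(H_\theta))=O(|\theta-\theta'|^{(1+\epsilon)/2})
\quad(\theta'\to\theta).$$
The same holds for every $\theta$ of bounded type, with
$\epsilon=1/(334\log(1+\sup a_j))$. The implied constants depend on $\theta$.
\end{cor}

\begin{proof}
Given $\theta'\neq\theta$ close to $\theta$, choose $n$ with
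$q_{n+1}^{-2}<|\theta-\theta'|\le q_n^{-2}$. For almost every $\theta$, L\'evy's
theorem gives $e^{-n/334}\le q_n^{-1/397}$ for large $n$, and
$\log q_{n+1}\sim\log q_n$. For bounded type, use
$q_{n+1}\le(1+\sup a_j)q_n$.
\end{proof}

\begin{rem} {\em Two consecutive models.}
The union of the spectra at levels $n-1$ and $n$, which is the set used in
\cite{Brown}, is within Hausdorff distance
$\max\{D_{n-1}(\theta),D_n(\theta)\}$ of $\sigma(H_\theta)$. So for Harper's
operator the bound of \cite[Theorem 4.1]{Brown} improves by a factor
$Ce^{-n/334}$ at every irrational frequency.
\end{rem}

\begin{rem} {\em One-sided rates.}
Suppose $|\theta-p/N|\le1/(2N)$, with $p/N$ not necessarily in lowest terms. The
eigenvalues of the $N\times N$ model lie in $\sigma(H_{p/N})$. For the
frequencies in Corollary \ref{cor:power}, they therefore lie within
$O(N^{-(1+\epsilon)/2})$ of $\sigma(H_\theta)$. This improves the rate
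$N^{-1/2}$ of \cite[Theorem 5.2]{Brown} for Harper's operator.
\end{rem}

\section{Lower Bounds for the Rates of Convergence}

We now show that there is limited room for further improvement.

\begin{thm}\label{thm:lower}
Let $\theta\in(0,1)$ be irrational and let $n\ge1$.
\begin{enumerate}
\item $D_n(\theta)>q_n^{-2}$.
\item If $a_1$ is odd and $a_2,\ldots,a_n$ are even, then
$$D_n(\theta)\ge d_H\big(\sigma(h^0_{\theta_n}),\sigma(H_\theta)\big)
\ge\frac4{q_n}\prod_{j=1}^n\frac1{C\log2a_j}.$$
\end{enumerate}
\end{thm}

The parity condition makes $q_0,\ldots,q_n$ odd. Part (2) rests on the following
estimate. The parity condition, and the idea of recursing along the continued
fraction with integrals of the kind used below, come from \cite{Kr}, which
follows a method of Hardy and Littlewood. Our gain comes from evaluating the
integrals up to a bounded error and summing at each step of the recursion.

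\begin{lem}\label{lem:sudler}
If $a_1$ is odd and $a_2,\ldots,a_n$ are even, then
$$|\Delta_{\theta_n}'(0)|\le q_n\prod_{j=1}^n(C\log2a_j).$$
\end{lem}

\begin{proof}
Let $t_j=[a_{j+1},\ldots,a_n]$ for $0\le j<n$, and let $t_n=0$. Let $r_j$ be the
denominator of $t_j$. Then $r_0=q_n$, $r_n=1$, and $t_j=r_{j+1}/r_j$ for $j<n$.
Put
$$f(x)=\log|\tan(\pi x/2)|,\qquad f_0(x)=\log|2\sin\pi x|,\qquad
f_j=f\quad(j\ge1).$$
For $0\le N<r_j$ define
$$F_j(N)=\sum_{k=1}^N(-1)^{k+1}f_j(kt_j),\qquad\text{and let}\qquad
\Sigma_j=\sum_{N=0}^{r_j-1}e^{2F_j(N)} .$$
Theorem \ref{thm:known}(3) gives $|\Delta_{\theta_n}'(0)|\le q_n\Sigma_0$, and
$\Sigma_n=1$. So it suffices to prove that
\begin{equation}\label{eq:step}
\Sigma_j\le C\log(2a_{j+1})\,\Sigma_{j+1}\qquad(0\le j<n).
\end{equation}
Fix $j$ and write $t=t_j$, $t'=t_{j+1}$ and $a=a_{j+1}$, so that $1/t=a+t'$. Put
$\chi=1$ if $j=0$, and $\chi=-1$ otherwise. Then $f_j(x+1)=\chi f_j(x)$, and the
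parity condition says that $\chi(-1)^a=-1$.

{\em Step 1: an auxiliary function.} For $0<x<1$ we have the classical integrals
$$f(x)=\int_0^\infty\frac{\sinh((2x-1)s)}{s\cosh s}\,ds,\qquad
f_0(x)=\int_0^\infty\Big(\frac1{s^2}-\frac{\cosh((2x-1)s)}{s\sinh s}\Big)ds .$$
For $0<x<1+t$ define
\begin{align*}
\phi(x)&=\int_0^\infty\frac{\sinh((2x-1-t)s)}{2s\cosh s\,\cosh ts}\,ds
&&(j\ge1),\\
\phi(x)&=\int_0^\infty\Big(\frac1{2s^2}
-\frac{\cosh((2x-1-t)s)}{2s\sinh s\,\cosh ts}\Big)ds&&(j=0).
\end{align*}
In both cases the addition formulas give
\begin{align}
\phi(x)+\phi(x+t)&=f_j(x)&&(0<x<1),\label{eq:A}\\
\phi(x)-\chi\phi(x+1)&=f(x/t)&&(0<x<t).\label{eq:B}
\end{align}

Let $t/2\le x\le(1+t)/2$. The integrand is uniformly bounded for $s\le1$. For
$s\ge1$ it equals
$$-\frac{e^{-2xs}}{s(1+e^{-2ts})}+O(s^{-2})
=-\frac{e^{-2xs}}{2s}+O(te^{-2xs})+O(s^{-2}).$$
Since $t\le2x$, integration gives
\begin{equation}\label{eq:size}
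\phi(x)=\tfrac12\log x+O(1)\qquad\big(t/2\le x\le(1+t)/2\big),
\end{equation}
with an absolute implied constant. Also $\phi(1+t-x)=\chi\phi(x)$.

{\em Step 2: an invariant.} Call a pair of integers $(N,l)$ admissible if
$0\le N<r_j$ and the number $x=(N+1)t-l$ lies in $(0,1+t)$. Start at $(0,0)$.
Increase $N$ by one when $x<1$, and increase $l$ by one when $x>1$. This path
visits every admissible pair, and it ends when $x=1$, at $(r_j-1,r_{j+1}-1)$. We
claim that
$$Z(N,l)=F_j(N)-F_{j+1}(l)+(-1)^N\chi^l\phi(x)$$
is constant along it.

In a step from $(N-1,l)$ to $(N,l)$, equation \eqref{eq:A} shows that $Z$
changes by
$$(-1)^{N+1}f_j(Nt)+(-1)^N\chi^lf_j(Nt-l)=0 .$$
In a step from $(N,l-1)$ to $(N,l)$, equation \eqref{eq:B} shows that $Z$
changes by
$$(-1)^lf(lt')+(-1)^N\chi^lf(x/t),$$
where $x$ is the new value. Now $x/t=N+1-la-lt'$. Since $f$ is even and
$f(y+1)=-f(y)$, we get $f(x/t)=(-1)^{N+1+la}f(lt')$. As $\chi(-1)^a=-1$, this
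change is also zero. Hence $Z(N,l)=Z(0,0)=\phi(t)$ for all admissible pairs.

{\em Step 3: summation.} Given $N$, take $l=\lfloor(N+\frac12)t\rfloor$. Then
$t/2\le x<1+t/2$, so $(N,l)$ is admissible. By Step 2 and \eqref{eq:size},
$$e^{2F_j(N)}\le e^{2F_{j+1}(l)}\,e^{2\phi(t)+2|\phi(x)|}
\le Ce^{2F_{j+1}(l)}\,\frac t{\min\{x,1+t-x\}} .$$
For fixed $l$, the values of $x$ that occur are spaced $t$ apart in
$[t/2,1+t/2)$. The sum of the last fraction over them is at most
$2\sum_{k=0}^{a+1}(k+\frac12)^{-1}\le C\log2a$. Summing over $l$ proves
\eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(1) By Theorem \ref{thm:known}(2), some band of $\sigma(H_{\theta_n})$ has
length greater than $4q_n^{-2}$. Its midpoint is an eigenvalue of
$h^\xi_{\theta_n}$ for some $\xi$. The eigenvalues of $h^0_{\theta_n}$ are the
roots of $\Delta=4$, and none of these lies in the interior of a band. So
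$d_H(\sigma(h^\xi_{\theta_n}),\sigma(h^0_{\theta_n}))>2q_n^{-2}$, and the
triangle inequality gives (1).

(2) First, $0\in\sigma(H_\theta)$. Otherwise, since
$\gamma_{(\pi,\pi)}(H_\theta)=-H_\theta$, the positive spectral projection of
$H_\theta$ would be a projection in $A_\theta$ of trace $\frac12$. But traces of
projections lie in $\Z+\theta\Z$ \cite{PV}.

Next, $\det(E-h^0_{\theta_n})=\Delta(E)-4$ with $\Delta=\Delta_{\theta_n}$ odd.
So $h^0_{\theta_n}$ is invertible, and differentiating $\log|\Delta-4|$ twice at
$0$ gives
\begin{equation}\label{eq:trace}
\Tr\big((h^0_{\theta_n})^{-2}\big)=\Delta_{\theta_n}'(0)^2/16 .
\end{equation}
Hence $\dist(0,\sigma(h^0_{\theta_n}))\ge4/|\Delta_{\theta_n}'(0)|$. Now apply
Lemma \ref{lem:sudler}.
\end{proof}

Let $\kappa(\theta)$ be the H\"older exponent of the spectrum at $\theta$, that
is, the supremum of all $\kappa$ such that
$d_H(\sigma(H_{\theta'}),\sigma(H_\theta))=O(|\theta-\theta'|^\kappa)$ as
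$\theta'\to\theta$.

\begin{cor}\label{cor:quadratic}
Let $\theta=[1,a,a,\ldots]$ with $a$ even. As $a\to\infty$:
\begin{enumerate}
\item The lower and upper limits in $n$ of $\log(1/D_n(\theta))/\log q_n$ are both
$$1+\frac{\log\log a+O(1)}{\log a}.$$
\item We have
$$\frac12+\frac{\log\log a-O(1)}{2\log a}\le\kappa(\theta)\le
\frac12+\frac{3\log\log a+O(1)}{2\log a}.$$
\end{enumerate}
\end{cor}

\begin{proof}
We have $q_1=1$ and $aq_n\le q_{n+1}\le(a+1)q_n$ for $n\ge1$. So (1) and the
first inequality in (2) follow from Theorems \ref{thm:upper} and
\ref{thm:lower}.

For the second inequality put $\epsilon=\log(C\log2a)/\log a$, with $C$ from
Lemma \ref{lem:sudler}. Then $|\Delta_{\theta_n}'(0)|\le Cq_n^{1+\epsilon}$ for
all $n\geq1$. Below, $c$ and the implied constants may depend on $a$. Take $n$
large and put $w=4C^{-1}q_n^{-1-\epsilon}$. By \eqref{eq:trace}, the odd
polynomial $\Delta_{\theta_n}$ omits the values $\pm4$ on $(-w,w)$. Hence
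$[-w,w]\subset\sigma(H_{\theta_n})$.

Let $n'$ be the least index with $q_{n'}\ge8e/w$. Then $n'>n$ and
$q_{n'}=O(1/w)$. By Theorem \ref{thm:known}(2), the set
$[-w,w]\setminus\sigma(H_{\theta_{n'}})$ has measure at least $w$. Between any
two of its components lies a whole band, and so an eigenvalue of
$h^0_{\theta_{n'}}$. By \eqref{eq:trace}, this matrix has at most
$w^2\Delta_{\theta_{n'}}'(0)^2/16=O(w^{-2\epsilon})$ eigenvalues in $[-w,w]$. So
some component has length at least $cw^{1+2\epsilon}$, and its midpoint shows
that
$$d_H\big(\sigma(H_{\theta_n}),\sigma(H_{\theta_{n'}})\big)
\ge c\,q_n^{-(1+\epsilon)(1+2\epsilon)} .$$
Both $\theta_n$ and $\theta_{n'}$ are within $q_n^{-2}$ of $\theta$. By the
triangle inequality, $2\kappa(\theta)\le(1+\epsilon)(1+2\epsilon)$.
\end{proof}

\begin{rem} {\em An arithmetic condition is necessary.}
Let $a_1=1$, and let the even numbers $a_2,a_3,\ldots$ grow fast enough. Then
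Theorem \ref{thm:lower}(2) gives $D_n(\theta)\ge1/(q_n\log^2q_n)$ for all
$n\ge2$. So the power gain in Corollary \ref{cor:power} fails for some
irrationals, although $q_nD_n(\theta)\to0$ for all of them.
\end{rem}

\begin{rem} {\em What is not determined.}
We have not optimized the constants $334$ and $400$. Nor have we found the exact
exponent of convergence for any single frequency of bounded type, or for almost
every frequency. The general lower bound $q_n^{-2}$ uses the freedom to vary
$\xi$. For the fixed model $h^0_{\theta_n}$, our lower bound requires the parity
condition.
\end{rem}

\end{document}
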